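# Minimax Collision Rates of No-Regret Egocentric Calibration for Navigation in Reactive Environments

Claude

*Autonomous unpublished manuscript*

**Abstract.** Egocentric conformal prediction gives each of a vehicle's $n$ control inputs its own safety margin, calibrated at miscoverage level $\alpha$. If the resulting controller stays feasible, its long-run collision rate is known to be at most $n\alpha$. We determine how much of the factor $n$ can be removed. We assume bounded scores, count collisions at the steps where the controller is feasible, and require the margins of every input to have sublinear regret in the quantile loss. The best worst-case collision rate of a deterministic method is then exactly $1-(1-\alpha)^n$, even if the obstacles ignore the vehicle. For randomized methods, we find the exact rate as a function of $\tau$, the total variation distance by which the current decision can change the law of the obstacles' next positions. This rate equals $\alpha$ when $\tau=0$. For any fixed $\tau>0$ and $n$, it is $(1-o(1))n\alpha$ as $\alpha\to0$. One algorithm attains it without knowing $\tau$. We also give an example in which the original controller collides at rate exactly $n\alpha$, although its scores are almost perfectly correlated.

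## 1 Introduction

Conformal prediction (CP) turns the past errors of a trajectory predictor into safety margins for model predictive control (MPC) [1]. With adaptive CP [2], the margins keep their long-run coverage under arbitrary distribution shift [3]. A margin shared by all vehicle positions can be wasteful, however, since it grows with errors that do not threaten the vehicle.

Shin, Lee, and Yang [4] address this with *egocentric conformal prediction* (ECP), which calibrates a separate margin for each of $n$ control inputs. Each margin fails in a fraction $\alpha$ of the steps. Their controller, ECP-MPC, therefore has collision rate at most $n\alpha$ if it remains feasible. They raise the question of removing the factor $n$, and suggest that the bound is loose because nearby states have strongly correlated scores.

Several other methods avoid calibrating each input separately. They adapt a parameter to the risk of the executed decision [5], conformalize a whole distance field [6], or calibrate the complete selection pipeline offline [7]. In the statistical literature, selecting among valid prediction sets is known to multiply miscoverage by their number, and randomized selection can limit the loss [8]. There the sets are given and the selection rule is designed. In ECP the selection rule is the MPC, and the margins are designed. They could be coordinated across inputs, so a bad example for given sets does not settle the question.

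We ask how safe the MPC can be when every input keeps margins suited to its own scores. We formalize this as sublinear regret in the quantile (pinball) loss, a standard criterion in online CP [9], [10]. Regret alone does not imply coverage [10], and coverage can conflict with competitive set size [11]. Our obstruction is different: it disappears for a single input and arises from the choice among inputs. It depends on how strongly the obstacles react to the current decision. We measure this by a total variation parameter $\tau$, following the endogeneity coefficient of Qiao et al. [12]. Their work concerns counterfactual coverage when only the chosen action's outcome is observed. Here all realized scores are observed, and the concern is the executed input.

For bounded scores, and with collisions counted at feasible steps, we determine the minimax collision rate for every $n$, $\alpha$, and $\tau$. Deterministic no-regret methods can improve the Bonferroni bound $n\alpha$ to the Šidák expression $1-(1-\alpha)^n$, and no further. No independence assumption is involved. Randomized no-regret methods achieve exactly $V_n(\alpha,\tau)$, the value of an explicit recursion, which is within a factor of three of $\min\{n\alpha,\alpha+\tau\}$. Thus randomization removes the factor $n$ when $\tau=O(\alpha)$, while essentially all of it remains when $n\alpha\ll\tau$. The lower bounds allow arbitrary coordination across inputs and hold for arbitrarily close candidate states.

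Our algorithm uses Blackwell's approachability argument [13] in the form of virtual queues [14]; see [15] for another use of approachability in CP. Randomizing between two nearly equal forecasts is a device from calibration [16], and the endpoint $\tau=0$ is in the spirit of known guarantees conditional on forecasts or decisions [17], [18]. The replay argument for deterministic methods follows Oakes [19]. Our contribution is the lower bound and a rank-by-rank correction that matches it for every $\tau$.

Section 2 gives the model. Section 3 reviews ECP-MPC and shows that its bound is attained. Section 4 establishes the minimax rate, and Section 5 evaluates it numerically.

## 2 The Setup

### 2.1 Notations

We write $[z]_+=\max\{z,0\}$ and use $\mathbb I[\cdot]$ for indicators. The distance from a point $\mathbf x$ to a finite set $\mathbf Y\subset\mathbb R^2$ is $d(\mathbf x,\mathbf Y)$. The total variation distance is $\mathrm{TV}(P,Q)=\sup_A|P(A)-Q(A)|$. Throughout, $\alpha\in(0,1)$.

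### 2.2 Navigation with Per-Input Margins

The vehicle follows $\mathbf x_{t+1}=f_r(\mathbf x_t,\mathbf u_t)$ with inputs $\mathbf u^1,\dots,\mathbf u^n$. At step $t\ge1$, a model predicts the next obstacle positions $\mathbf Y_{t+1}$ by $\mathbf Y_{t+1|t}$. The step ends in a collision if $d(\mathbf x_{t+1},\mathbf Y_{t+1})<r$, where $r>0$ is the safety radius.

Input $\phi$ leads to the candidate state $\mathbf x^\phi_{t+1|t}=f_r(\mathbf x_t,\mathbf u^\phi)$. Its *clearance* and its *egocentric score* [4] are

$$
c_t^\phi=d(\mathbf x^\phi_{t+1|t},\mathbf Y_{t+1|t})-r,\qquad
s_t^\phi=\big[d(\mathbf x^\phi_{t+1|t},\mathbf Y_{t+1|t})-d(\mathbf x^\phi_{t+1|t},\mathbf Y_{t+1})\big]_+ .
$$

We assume that the scores are bounded, and choose units so that $s_t^\phi\le1$. A collision under input $\phi$ implies $s_t^\phi>c_t^\phi$.

Given margins $\mathsf R_t^\phi\in\mathbb R$, the MPC imposes the first-step safety constraint $\mathsf R_t^\phi\le c_t^\phi$. Margins for steps $2,\dots,N$ of its horizon may be fixed beforehand in any way. Rank the inputs by the least cost of a plan that starts with them and satisfies all the other constraints, breaking ties by index. If an input has no such plan, reset its clearance to $-\infty$. Let $\phi_t(k)$ be the input of rank $k$. The MPC executes the input of rank

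$$
J_t=\min\big\{k:\ \mathsf R_t^{\phi_t(k)}\le c_t^{\phi_t(k)}\big\}. \tag{1}
$$

If no rank qualifies, the MPC is infeasible. We then set $J_t=n+1$, and a fixed fallback rule is applied. The number of collisions at feasible steps is

$$
\mathrm{Col}_T=\sum_{t=1}^T\mathbb I\big[J_t\le n,\ d(\mathbf x_{t+1},\mathbf Y_{t+1})<r\big].
$$

Under the hypothesis of [4] that the MPC is always feasible, this counts all collisions.

A *calibrator* is any rule, possibly randomized, that chooses the margins from past observations and the current state, prediction, clearances, and ranking. It observes all $n$ scores after each step.

### 2.3 Reactivity and Efficiency

A *scenario* specifies the dynamics, MPC, predictor, and obstacle process. Let $\mathcal F_t$ contain everything that precedes the calibrator's fresh randomization at step $t$. Given $\mathcal F_t$ and that randomization, $\mathbf Y_{t+1}$ has law $K_t(\cdot\mid J_t)$, where the kernel $K_t$ is $\mathcal F_t$-measurable. For $\tau\in[0,1]$, the scenario is *$\tau$-reactive* if

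$$
\mathrm{TV}\big(K_t(\cdot\mid j),K_t(\cdot\mid j')\big)\le\tau\qquad\text{for all }t,j,j'.
$$

Dependence on the past is unrestricted. In particular, obstacles that respond to the vehicle with a delay of one step are $0$-reactive.

Some efficiency requirement is necessary, since very large margins reject every input. We use the quantile loss and its regret:

$$
L(\mathsf R,s)=\alpha[\mathsf R-s]_++(1-\alpha)[s-\mathsf R]_+,
$$

$$
\mathrm{Reg}_T^\phi=\sum_{t=1}^TL(\mathsf R_t^\phi,s_t^\phi)-\min_{q\in[0,1]}\sum_{t=1}^TL(q,s_t^\phi).
$$

The term $[\mathsf R-s]_+$ is the length of the range of clearances that the margin would reject although they cover the score. The term $[s-\mathsf R]_+$ measures the opposite error. The benchmark is the empirical $(1-\alpha)$-quantile of the input's own scores.

A calibrator is *$\tau$-efficient* if $\limsup_T\mathbb E[\mathrm{Reg}^\phi_T]/T\le0$ for every input in every $\tau$-reactive scenario. This criterion is our formalization of tight per-input margins. It is not assumed in [4].

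## 3 ECP-MPC and Its Union Bound

### 3.1 Brief Review of ECP-MPC

ECP-MPC evaluates the last $M$ prediction errors at the current candidate state of each input. It takes $\mathsf R_t^\phi$ to be the empirical $(1-\beta_t^\phi)$-quantile of these $M$ scores. With step size $\gamma>0$, the levels follow

$$
\beta_{t+1}^\phi=\beta_t^\phi+\gamma\big(\alpha-\mathbb I[s_{t-1}^\phi>\mathsf R_{t-1}^\phi]\big). \tag{2}
$$

We call the event in the indicator a *miss*. We take $\beta_1^\phi=\alpha$ and record no miss in the first update. Each input has long-run miss rate $\alpha$ [4, Proposition 2]. A union bound then gives collision rate at most $n\alpha$ [4, Theorem 1].

### 3.2 Tightness for ECP-MPC

Closeness of the candidate states and correlation of their scores do not suffice to improve this bound.

**Proposition 1.** *Let $n\ge2$ and $n\alpha<1$. Suppose that $M/n$ and $\alpha M$ are integers and that $\gamma\le(n-1)/(2M+1)$. For every $\varepsilon>0$, there is a scenario with a fixed obstacle trajectory in which the candidate states are within $\varepsilon$ of each other, any two score sequences have long-run correlation at least $1-\varepsilon$, ECP-MPC is always feasible, and $\mathrm{Col}_T/T\to n\alpha$.*

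*Proof.* We use the following *row geometry*, with spacing $w>0$ and clearance $c\in(0,1)$:

$$
N=1,\qquad f_r(\mathbf x,\mathbf u)=\mathbf u,\qquad \mathbf u^k=(kw,0),\qquad
\mathbf Y_{t+1|t}=\{(kw,r+c)\}_{k=1}^n. \tag{3}
$$

Obstacle $k$ always has first coordinate $kw$. Take $w\le\varepsilon/n$. Start at $\mathbf u^n$, and choose the cost so that the cheapest input from $\mathbf u^k$ is $\mathbf u^{k+1}$, with indices modulo $n$. While all inputs are feasible, the vehicle executes input $t$ modulo $n$ at step $t$.

Choose $0<\delta\le\min\{r,1-c\}$ with $(r-\delta)^2+w^2\ge r^2$. Call step $t$ *active* if $(t-1)\bmod M<n\alpha M$. At inactive steps the prediction is exact. At active steps every obstacle moves to height $r$, except that for $t>M$, obstacle $t$ modulo $n$ moves to height $r-\delta$. The same rule for $t\le0$ supplies the initial window.

The scores are $0$ at inactive steps. At active steps they are $c$, except for a score $c+\delta$ at the input facing the exceptional obstacle. In any window, each input thus has exactly $n\alpha M$ nonzero scores, of which at most $\alpha M$ exceed $c$. Hence

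$$
\alpha\le\beta_t^k<n\alpha\quad\Longrightarrow\quad\mathsf R_t^k=c. \tag{4}
$$

Suppose that all margins before step $t$ equal $c$. The misses of input $k$ so far are then its scores $c+\delta$. There are none of these in the first block of $M$ steps, and there are $\alpha M$ in each later block. Their number $m_t$ up to step $t-2$ therefore satisfies

$$
\alpha(t-2-2M)<m_t\le\alpha(t-1).
$$

By (2), $\beta_t^k=\alpha+\gamma(\alpha(t-1)-m_t)$. This gives $\alpha\le\beta_t^k<\alpha+\gamma\alpha(2M+1)\le n\alpha$. By (4) and induction, every margin equals $c$.

All inputs are consequently always feasible, and the vehicle collides exactly at the active steps $t>M$. These have density $n\alpha$. Finally, every score is within $\delta$ of $c\,\mathbb I[t\text{ is active}]$, whose long-run variance is $c^2n\alpha(1-n\alpha)>0$. The correlations therefore tend to one as $\delta\to0$. ∎

Proposition 1 concerns one algorithm. We now consider all efficient calibrators.

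## 4 Optimal Safety of Efficient Calibration

### 4.1 The Minimax Collision Rate

Define $V_m=V_m(\alpha,\tau)$ by $V_0=0$ and

$$
V_m=\max_{0\le p\le1}\big\{g(p)+(1-p)V_{m-1}\big\},\qquad
g(p)=\min\big\{p,\ \alpha,\ p(\alpha+\tau(1-p))\big\}. \tag{5}
$$

To interpret (5), suppose that the MPC has $m$ inputs left to examine and accepts the next one with probability $p$. The probability of accepting it and colliding is at most $p$. Calibration can bound the same probability by $\alpha$. Reaction to the decision can raise the miss probability given acceptance to at most $\alpha+\tau(1-p)$. With probability $1-p$, the MPC moves on to the remaining inputs.

**Theorem 1.** *In the model of Section 2, for all $n\ge1$, $\alpha\in(0,1)$, and $\tau\in[0,1]$,*

$$
\inf_{\tau\text{-efficient calibrators}}\ \ \sup_{\tau\text{-reactive scenarios}}\ \ \limsup_{T\to\infty}\frac{\mathbb E[\mathrm{Col}_T]}{T}=V_n(\alpha,\tau).
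$$

*If the infimum is restricted to deterministic calibrators, the value is $1-(1-\alpha)^n$ for every $\tau$, including $\tau=0$.*

The theorem follows from Theorems 2 and 3 below. The next proposition, proved in Appendix A, describes the rate.

**Proposition 2.** *The recursion (5) has the following properties.*

1. *$\alpha=V_1\le V_2\le\cdots$, and $V_n\to\min\{1,\alpha+\tau\}$ as $n\to\infty$.*
2. *$V_n(\alpha,0)=\alpha$. For $\tau=1$, $g(p)=\min\{p,\alpha\}$ and $V_n=1-(1-\alpha)^n$.*
3. *$\frac13\min\{n\alpha,\alpha+\tau\}\le V_n\le\min\{n\alpha,\alpha+\tau\}$.*
4. *For fixed $n$ and $\tau>0$, $V_n/(n\alpha)\to1$ as $\alpha\to0$.*
5. *If $\tau\le\min\{2\alpha,1-\alpha\}$, then $V_n=\alpha+\tau v_{n-1}^2$, where $v_0=0$ and $v_m=(1+v_{m-1}^2)/2$.*

The numbers $v_m=\frac12,\frac58,\frac{89}{128},\dots$ are Moser's values for optimally stopping $m$ independent uniform variables [20].

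### 4.2 A Lower Bound for All Calibrators

In our construction, each obstacle advances with a probability $b<\alpha$, which rises to $a\ge\alpha$ when the vehicle selects the position facing it. Rejecting that position requires a positive margin at a step where zero is the best margin. The calibrator can recover this loss only at steps where the position is selected. It must therefore select each position often enough. The following proposition, proved in Appendix B, supplies the probabilities.

**Proposition 3.** *Let $\tau>0$ and $\kappa=\max\{1,\alpha/\tau\}$. For each $m\ge1$, there are $p_m\in(0,1]$ and $0\le b_m<\alpha\le a_m\le1$ such that $a_m-b_m\le\tau$ and*

$$
\begin{gathered}
p_ma_m+(1-p_m)b_m=\alpha,\qquad p_ma_m+(1-p_m)V_{m-1}=V_m,\\
0\le a_m-V_{m-1}\le\kappa(a_m-b_m).
\end{gathered}\tag{6}
$$

*For $\tau=1$, one can take $(p_m,a_m,b_m)=(\alpha,1,0)$.*

**Theorem 2.** *For every spacing $w>0$, there is a clearance $c>0$ for which the following hold in the row geometry (3).*

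*(a) For each $\tau>0$, there is a $\tau$-reactive scenario in which every calibrator satisfies, for all $T$,*

$$
\mathbb E[\mathrm{Col}_T]\ \ge\ V_n(\alpha,\tau)\,T-\frac{\kappa}{c}\sum_{k=1}^n\big[\mathbb E\,\mathrm{Reg}_T^k\big]_+ . \tag{7}
$$

*(b) For each deterministic calibrator, there is a fixed obstacle trajectory on which, for all $T$,*

$$
\mathrm{Col}_T\ \ge\ \big(1-(1-\alpha)^n\big)T-\frac1c\sum_{k=1}^n\big[\mathrm{Reg}_T^k\big]_+ .
$$

*(c) For each $\varepsilon\in(0,\alpha)$, there is a $0$-reactive scenario in which every calibrator satisfies, for all $T$,*

$$
\mathbb E[\mathrm{Col}_T]\ge(\alpha-\varepsilon)\Big(T-\frac{\mathbb E\,\mathrm{Reg}^1_T}{\varepsilon c}\Big).
$$

*Proof.* Choose $c>0$ and $\delta\in(0,r]$ so small that $c+\delta\le1$ and

$$
(r-\delta)^2+w^2\ge(r+c)^2. \tag{8}
$$

Let the cost increase with $k$, so that input $k$ has rank $k$. At step $t$, obstacle $k$ either takes its predicted position or *advances* to $(kw,r-\delta)$. Let $X_t^k$ indicate an advance. By (8), obstacle $k$ is always a nearest obstacle to $\mathbf u^k$. Thus $s_t^k=(c+\delta)X_t^k$, and executing input $k$ causes a collision exactly when $X_t^k=1$.

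For $s\ge0$, the difference $L(\mathsf R,s)-L(0,s)$ equals $\alpha\mathsf R-\min\{\mathsf R,s\}$ if $\mathsf R\ge0$, and $(1-\alpha)|\mathsf R|$ otherwise. Comparing with the zero margin therefore gives

$$
\mathrm{Reg}_T^k\ge\sum_{t=1}^T(\alpha-X_t^k)[\mathsf R_t^k]_+ . \tag{9}
$$

Let $\nu_k$ be the expected number of steps $t\le T$ with $J_t\ge k$. In particular, $\nu_1=T$.

*(a)* Assign to input $k$ the parameters of Proposition 3 with $m=n+1-k$. At each step, draw one fresh uniform variable $U_t\in[0,1]$. Obstacle $k$ advances if

$$
U_t>1-b_m,\qquad\text{or}\qquad J_t=k\ \text{ and }\ U_t\le a_m-b_m .
$$

These events are disjoint because $a_m\le1$. Given the past and the margins, the probability of an advance is therefore $a_m$ if $J_t=k$, and $b_m$ otherwise. When $U_t>\tau$, no obstacle's position depends on $J_t$. Hence the scenario is $\tau$-reactive.

By (1), the conditional expectation of the $t$-th term in (9) is at least

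$$
\begin{cases}
(\alpha-b_m)c, & J_t>k,\ \text{since }\mathsf R_t^k>c,\\
-(a_m-\alpha)c, & J_t=k,\ \text{since }\mathsf R_t^k\le c,\\
0, & J_t<k,\ \text{since }b_m<\alpha.
\end{cases}
$$

The first identity in (6) gives $\alpha-b_m=p_m(a_m-b_m)$ and $a_m-\alpha=(1-p_m)(a_m-b_m)$. Summing over $t$, we obtain

$$
\mathbb E\,\mathrm{Reg}_T^k\ge c\,(a_m-b_m)\big(\nu_{k+1}-(1-p_m)\nu_k\big). \tag{10}
$$

The expected number of collisions under input $k$ is $a_m(\nu_k-\nu_{k+1})$. The remaining relations in (6), together with (10), give

$$
\begin{aligned}
a_m(\nu_k-\nu_{k+1})
&=V_m\nu_k-V_{m-1}\nu_{k+1}-(a_m-V_{m-1})\big(\nu_{k+1}-(1-p_m)\nu_k\big)\\
&\ge V_m\nu_k-V_{m-1}\nu_{k+1}-\frac\kappa c\big[\mathbb E\,\mathrm{Reg}_T^k\big]_+ .
\end{aligned}
$$

The sum over $k$ telescopes to (7).

*(b)* For $\tau=1$, the scenario in (a) is deterministic: obstacle $k$ advances exactly when $J_t=k$. Run the given calibrator in this scenario and record the obstacle trajectory. Now replay that trajectory regardless of the vehicle's decisions. By induction on $t$, the calibrator receives the same observations and returns the same margins. Hence (7) holds on the fixed trajectory, with $\kappa=1$ and $V_n=1-(1-\alpha)^n$.

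*(c)* Let all obstacles advance when $U_t\le\alpha-\varepsilon$, and none otherwise. Then (9) gives $\mathbb E\,\mathrm{Reg}_T^1\ge\varepsilon c\,\nu_2$. Input $1$ alone causes $(\alpha-\varepsilon)(T-\nu_2)$ collisions in expectation. ∎

***Remark.*** The proof compares the calibrator only with the zero margin. The bounds thus apply to any method whose loss on each input is asymptotically no worse than that of trusting the predictor.

***Remark.*** The bounds also apply under the hypothesis of permanent feasibility, at the cost of one extra input. Add a most expensive input leading to a distant refuge. A calibrator that keeps this enlarged MPC feasible executes the extra input exactly when the first $n$ are rejected, and the proof is unchanged.

### 4.3 A Matching Calibrator

Algorithm 1 starts from arbitrary $\mathcal F_t$-measurable *reference margins* $q_t^\phi\in[0,1]$ and raises them. These may be the margins of ECP-MPC, computed along the driven trajectory and clipped to $[0,1]$.

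For each input, $W^\phi$ tracks the loss in excess of the reference, and $Z^\phi$ tracks excess misses. For each rank, $A^k$ tracks excess misses at the steps where the MPC reaches that rank. The variable $B^k$ tracks the same quantity, weighted by the probability of acceptance.

A correction that depends on acceptance can itself make the input infeasible. The algorithm resolves this circularity by choosing an acceptance probability at which the corrected margin equals the clearance.

---

**Algorithm 1** Rank-corrected egocentric calibration

Initialize $W^\phi=1$ and $Z^\phi=A^k=B^k=0$. For $t=1,2,\dots$, perform the following steps for all ranks $k$, writing $\phi=\phi_t(k)$.

1. Define
$$
\rho^\phi(\mu)=\min\{1,\ q_t^\phi+\mu/W^\phi\},\qquad F^k(h)=\rho^\phi(Z^\phi+A^k+B^kh).
$$
2. Set $h_t^k=1$ if $F^k(1)\le c_t^\phi$, and $h_t^k=0$ if $F^k(0)>c_t^\phi$. Otherwise, let $h_t^k$ be the smallest $h\in[0,1]$ with $F^k(h)=c_t^\phi$.
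3. Draw independent Bernoulli variables with means $h_t^1,\dots,h_t^n$. Let $J$ be the first success, or $n+1$ if there is none. Set $I_t^k=\mathbb I[J\ge k]$.
4. Set $\mu^k=Z^\phi+I_t^k(A^k+B^kh_t^k)$ and $\tilde{\mathsf R}_t^\phi=\rho^\phi(\mu^k)$. Output
$$
\mathsf R_t^\phi=\tilde{\mathsf R}_t^\phi+2^{-t}\,\mathbb I[k<J].
$$
5. Observe the scores. Set $e_t^k=\mathbb I[s_t^\phi>\tilde{\mathsf R}_t^\phi]$ and $D_t^\phi=L(\tilde{\mathsf R}_t^\phi,s_t^\phi)-L(q_t^\phi,s_t^\phi)$.
6. Update
$$
\begin{aligned}
W^\phi&\leftarrow\max\{1,W^\phi+D_t^\phi\}, & Z^\phi&\leftarrow[Z^\phi+e_t^k-\alpha]_+,\\
A^k&\leftarrow[A^k+I_t^k(e_t^k-\alpha)]_+, & B^k&\leftarrow[B^k+I_t^kh_t^k(e_t^k-\alpha)]_+ .
\end{aligned}
$$

---

Step 2 is well defined because $F^k$ is continuous and nondecreasing. If $k<J$, then $h_t^k<1$, so $\mathsf R_t^\phi>F^k(h_t^k)\ge c_t^\phi$. If $k=J$, then $h_t^k>0$, so $\mathsf R_t^\phi=F^k(h_t^k)\le c_t^\phi$. The unmodified MPC rule (1) therefore returns $J_t=J$. Given the ranking and the reference margins, each step takes $O(n)$ arithmetic operations.

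The *deterministic version* keeps $B^k=0$ throughout. Then $F^k$ is constant and $h_t^k\in\{0,1\}$.

**Proposition 4.** *For either version, on every sample path and for all $\phi$ and $T\ge1$,*

$$
\sum_{t=1}^T\big(L(\mathsf R_t^\phi,s_t^\phi)-L(q_t^\phi,s_t^\phi)\big)\le\sqrt{6nT},\qquad
\sum_{t=1}^T\mathbb I[s_t^\phi>\mathsf R_t^\phi]\le\alpha T+\sqrt{6nT}.
$$

*Moreover, $\sum_k(A^k+B^k)\le n\sqrt{12T}$ after $T$ steps.*

*Proof.* Fix a step and a rank, and omit the indices. Since $\alpha-e$ is a subgradient of $L(\cdot,s)$ at $\tilde{\mathsf R}$, we have $D\le(\alpha-e)(\tilde{\mathsf R}-q)$. If $\tilde{\mathsf R}<1$, then $\tilde{\mathsf R}-q=\mu/W$. If $\tilde{\mathsf R}=1$, then $e=0$ and $\tilde{\mathsf R}-q\le\mu/W$. In both cases,

$$
WD+\mu(e-\alpha)\le0. \tag{11}
$$

Let $\Psi$ be the sum of the squares of all $4n$ variables. Every increment in Step 6 has absolute value at most one. Also, $[z]_+^2\le z^2$ and $\max\{1,z\}^2\le z^2+1$. By (11), one step therefore increases $\Psi$ by at most

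$$
2\sum_{k=1}^n\Big(W^{\phi_t(k)}D_t^{\phi_t(k)}+\mu^k(e_t^k-\alpha)\Big)+5n\ \le\ 5n .
$$

After $T$ steps, $\Psi\le n+5nT\le6nT$.

Each variable is at least its initial value plus the sum of its increments. Thus $\sum_tD_t^\phi\le\sqrt{6nT}-1$, and $\tilde{\mathsf R}^\phi_t$ is missed at most $\alpha T+\sqrt{6nT}$ times. The terms $2^{-t}$ add at most one to the total loss and create no misses. The last claim follows from the Cauchy–Schwarz inequality. ∎

To obtain efficiency, generate $q_t^\phi$ by projected subgradient descent on $[0,1]$ with step size $t^{-1/2}$. On every sequence of convex $1$-Lipschitz losses, this method has regret at most $\frac32\sqrt T$ [21, Theorem 3.1]. Proposition 4 then gives

$$
\mathrm{Reg}_T^\phi\le4\sqrt{nT}\qquad\text{on every sample path.} \tag{12}
$$

**Theorem 3.** *For any reference margins and any $\tau$-reactive scenario, Algorithm 1 satisfies*

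$$
\mathbb E[\mathrm{Col}_T]\le V_n(\alpha,\tau)\,T+6n\sqrt T,\qquad
\limsup_{T\to\infty}\frac{\mathrm{Col}_T}{T}\le V_n(\alpha,\tau)\quad\text{w.p. }1.
$$

*The deterministic version satisfies $\mathrm{Col}_T\le(1-(1-\alpha)^n)T+n\sqrt{12T}$ on every sample path.*

*Proof.* Define

$$
T_k=\sum_{t=1}^T\mathbb I[J_t\ge k],\qquad C_k=\sum_{t=1}^T\mathbb I[J_t=k]\,e_t^k .
$$

A collision under the executed input $\phi$ implies $s_t^\phi>c_t^\phi\ge\tilde{\mathsf R}_t^\phi$. Hence $\mathrm{Col}_T\le\sum_{k=1}^nC_k$.

Fix $k\le n$ and drop this index from $I_t$, $h_t$, and $e_t$. Let $p=\sum_tI_th_t/T_k$, with $p=0$ if $T_k=0$. Given $\mathcal F_t$ and $J_t\ge k$, the event $J_t=k$ has probability $h_t$. Therefore

$$
G_k:=\sum_{t=1}^T\big(\mathbb I[J_t=k]-I_th_t\big)=(1-p)T_k-T_{k+1} \tag{13}
$$

is a martingale in $T$. Its increments are bounded and have conditional variance at most $1/4$.

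Let $A^k$ and $B^k$ denote the values after step $T$. Since $C_k\le T_k-T_{k+1}$ and $C_k\le\sum_tI_te_t$, we have

$$
C_k\le pT_k+G_k,\qquad C_k\le\alpha T_k+A^k. \tag{14}
$$

To use the bound on reactivity, consider

$$
\xi_t=\mathbb I[J_t=k]\,e_t-I_th_t\big(e_t+\tau(1-h_t)\big)\in[-1,1].
$$

This variable is zero if $J_t<k$ or $h_t\in\{0,1\}$. On $\{J_t\ge k\}$, the threshold defining $e_t$ is $F^k(h_t)$, which is $\mathcal F_t$-measurable. On that event, $e_t$ thus indicates whether $\mathbf Y_{t+1}$ lies in a set determined by $\mathcal F_t$.

For $0<h_t<1$, let $P^+$ and $P^-$ be the probabilities of this set given $\mathcal F_t$ and, respectively, $J_t=k$ and $J_t>k$. The second conditional law is a mixture of the laws $K_t(\cdot\mid j)$ with $j>k$. Hence $P^+-P^-\le\tau$, and

$$
\begin{aligned}
\mathbb E[\xi_t\mid\mathcal F_t,J_t\ge k]
&=h_tP^+-h_t\big(h_tP^++(1-h_t)P^-+\tau(1-h_t)\big)\\
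&=h_t(1-h_t)(P^+-P^--\tau)\le0 .
\end{aligned}
$$

It follows that $\sum_t\xi_t\le G_k'$, where $G'_k=\sum_t(\xi_t-\mathbb E[\xi_t\mid\mathcal F_t])$ is a martingale with bounded increments of conditional variance at most one.

The update of $B^k$ gives $\sum_tI_th_te_t\le\alpha pT_k+B^k$. Concavity gives $\sum_tI_th_t(1-h_t)\le p(1-p)T_k$. Consequently,

$$
C_k\le p\big(\alpha+\tau(1-p)\big)T_k+B^k+G_k'. \tag{15}
$$

Let $m=n+1-k$. Combining (14) and (15), and then using (5), (13), and $V_{m-1}\le1$, we obtain

$$
\begin{aligned}
C_k&\le g(p)T_k+A^k+B^k+|G_k|+|G_k'|\\
&\le V_mT_k-V_{m-1}T_{k+1}+A^k+B^k+2|G_k|+|G_k'| .
\end{aligned}
$$

Since $T_1=T$ and $V_0=0$, summing over $k$ and applying Proposition 4 yields

$$
\mathrm{Col}_T\le V_nT+n\sqrt{12T}+\sum_{k=1}^n\big(2|G_k|+|G_k'|\big).
$$

The bound in expectation follows from $\mathbb E|G_k|\le\sqrt T/2$ and $\mathbb E|G'_k|\le\sqrt T$. The almost-sure bound follows because martingales with bounded increments are $o(T)$ almost surely.

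For the deterministic version, $G_k=0$, and (14) alone gives $C_k\le\min\{p,\alpha\}T_k+A^k$. By Proposition 2, $\min\{p,\alpha\}$ is the function $g$ for $\tau=1$. The same telescoping sum proves the last claim. ∎

*Proof of Theorem 1.* Both upper bounds follow from (12) and Theorem 3. For $\tau>0$, the randomized lower bound follows from Theorem 2(a). For $\tau=0$, it follows from Theorem 2(c) by letting $\varepsilon\to0$. The deterministic lower bound follows from Theorem 2(b), because a fixed trajectory is $\tau$-reactive for every $\tau$. ∎

## 5 Numerical Results

Table 1 evaluates (5) at the level $\alpha=0.1$ used in [4]. The experiments there have nine inputs. Under their unicycle model, these lead to only three distinct next positions. Inputs with the same next position can share a first-step margin, so we report both $n=3$ and $n=9$.

**Table 1.** Minimax collision rates $V_n(0.1,\tau)$. The column $\tau=1$ is also the deterministic optimum for every $\tau$.

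| $n$ | $\tau=0$ | $\tau=0.05$ | $\tau=0.1$ | $\tau=0.2$ | $\tau=0.5$ | $\tau=1$ | Bound $n\alpha$ |
|---|---|---|---|---|---|---|---|
| 3 | 0.100 | 0.120 | 0.139 | 0.178 | 0.244 | 0.271 | 0.300 |
| 9 | 0.100 | 0.135 | 0.170 | 0.240 | 0.433 | 0.613 | 0.900 |

Suppose that a collision rate of $0.1$ must be guaranteed with nine distinct candidate states. The union bound requires $\alpha\approx0.0111$, and the best deterministic efficient calibrator allows only $\alpha\approx0.0116$. If $\tau\le0.05$, Algorithm 1 allows $\alpha=0.065$.

## 6 Conclusions and Future Work

For bounded scores and no-regret margins on every input, we have found the exact worst-case rate of collisions at feasible steps. Deterministic calibration can improve the bound $n\alpha$ only at second order in $\alpha$. Randomized calibration can do much better when the obstacles react weakly within one control step.

Our results do not guarantee feasibility, and they measure efficiency by quantile loss rather than control cost. The lower bounds also use a simple vehicle that chooses among $n$ fixed positions. The optimal rate for prescribed vehicle dynamics and speed-limited obstacles remains open.

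## Appendix A: Proof of Proposition 2

Let $\bar V=\min\{1,\alpha+\tau\}$. For $p>0$, write $g(p)=p\,a(p)$, where

$$
a(p)=\min\{1,\ \alpha/p,\ \alpha+\tau(1-p)\}.
$$

Then $\alpha\le a(p)\le\bar V$, $a(1)=\alpha$, and $a(p)\to\bar V$ as $p\to0$.

*Item 1.* We have $V_1=g(1)=\alpha$. Taking $p=0$ in (5) shows monotonicity, and induction gives $V_m\le\bar V$. The limit $V$ satisfies $V\ge p\,a(p)+(1-p)V$, so $V\ge a(p)$ for every $p>0$. Hence $V=\bar V$.

*Item 2.* The case $\tau=0$ follows from Item 1. For $\tau=1$, the term $p(1+\alpha-p)$ is at least $p$ when $p\le\alpha$. When $p\ge\alpha$, it equals $\alpha+(p-\alpha)(1-p)\ge\alpha$. Thus $g(p)=\min\{p,\alpha\}$. Since $0\le V_{m-1}\le1$, the choice $p=\alpha$ is optimal, and $V_m=\alpha+(1-\alpha)V_{m-1}$.

*Items 3 and 4.* The inequality $g\le\alpha$ gives $V_n\le n\alpha$, and Item 1 gives $V_n\le\alpha+\tau$. If $\tau\ge\alpha$, then $g(\alpha/\tau)=\alpha$. Using $p=\alpha/\tau$ at every stage yields

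$$
V_n\ge\tau\big(1-(1-\alpha/\tau)^n\big)\ge\tau\big(1-e^{-n\alpha/\tau}\big).
$$

This proves Item 4. If $\tau>2\alpha$, it also gives

$$
V_n\ge(1-e^{-1})\min\{n\alpha,\tau\}\ge\tfrac13\min\{n\alpha,\alpha+\tau\}.
$$

If $\tau\le2\alpha$, then $V_n\ge\alpha\ge(\alpha+\tau)/3$.

*Item 5.* Suppose that $V_{m-1}=\alpha+\tau z$ with $z\in[0,1]$. Replacing $g$ by its third term bounds the objective in (5) by $\alpha+\tau(1-p)(p+z)$. This is maximized at $p=(1-z)/2\le1/2$, with value $\alpha+\tau(1+z)^2/4$.

At this $p$, the third term equals $g(p)$. Indeed, it is at most $p$ because $\alpha+\tau\le1$, and it is at most $\alpha$ because

$$
\alpha-p(\alpha+\tau(1-p))=(1-p)(\alpha-\tau p)\ge0.
$$

Thus $V_m=\alpha+\tau((1+z)/2)^2$. The claim follows by induction from $V_1=\alpha$. ∎

## Appendix B: Proof of Proposition 3

For $\tau=1$, the stated triple satisfies (6) by Item 2 of Proposition 2. For general $\tau>0$ and $m=1$, direct substitution verifies the choice

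$$
p_1=\min\{1,\alpha/\tau\},\qquad a_1=\max\{\alpha,\tau\},\qquad b_1=a_1-\tau .
$$

Now let $m\ge2$, and use the notation of Appendix A. Assume inductively that $\alpha\le V_{m-1}<\bar V$, as holds for $V_1$. The objective in (5) is $V_{m-1}+p(a(p)-V_{m-1})$. It exceeds $V_{m-1}$ for small $p>0$, but not at $p=0$ or $p=1$. Any maximizer $p_m$ therefore lies in $(0,1)$, and $a_m:=a(p_m)>V_{m-1}\ge\alpha$. Moreover,

$$
V_m=p_ma_m+(1-p_m)V_{m-1}<\bar V,
$$

which continues the induction.

Set $b_m=(\alpha-p_ma_m)/(1-p_m)$, so that the first identity in (6) holds. Since $p_ma_m\le\alpha<a_m$, we have $0\le b_m<\alpha$. Finally,

$$
0<a_m-V_{m-1}\le a_m-b_m=\frac{a_m-\alpha}{1-p_m}\le\tau .
$$

As $\kappa\ge1$, all the required relations follow. ∎
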